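\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\st}[1]{\textbf{\emph{#1}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lSA}{\lambda^{\text{\tiny SA}}}
\newcommand{\lAI}{\lambda^{\text{\tiny AI}}}
\newcommand{\lIR}{\lambda^{\text{\tiny IR}}}
\newcommand{\lID}{\lambda^{\text{\tiny ID}}}
\newcommand{\fI}{\phi_{\text{\tiny I}}}
\newcommand{\fA}{\phi_{\text{\tiny A}}}
\newcommand{\bcrit}{\bar\beta^{\text{crit}}}

\title{\LARGE \bf A Short Proof of the Threshold Law for\\ Presymptomatic Agents under a Constant Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
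\maketitle

\begin{abstract}
This paper revisits the decision of a single agent who may be infected without knowing it, in the model of Olmez et al.\ with constant mean-field terms and discounted cost. They showed that the agent isolates when the infection level is at or above a critical value, and follows a threshold rule in her belief when the level is low enough and symptoms appear fast enough. We give a short proof of this theorem. The value function is written as the cost of permanent activity minus the integral of a positive part, after which the decisive inequality is a sum of two nonnegative terms. A brief additional argument gives a threshold rule at every subcritical infection level and every positive rate of symptom onset, with partial activity allowed at the threshold.
\end{abstract}

\section{INTRODUCTION}

When should a person who feels well stay at home? If infection precedes symptoms, she must decide using only the probability that she is already infected. Olmez et al.~\cite{O21} posed this question within a mean-field game (MFG) model of an epidemic. Their main theorem on the partially observed problem~\cite[Prop.~3]{O21} concerns a constant mean field. It gives conditions under which the agent is active below a threshold probability and isolated above it.

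The difficult part of that theorem is to show that isolation is optimal everywhere above the threshold. The proof in~\cite{O21} solves the Hamilton--Jacobi--Bellman (HJB) equation in closed form and fits a constant at the threshold. It then differentiates the switching function twice to prove convexity, and bounds its one-sided slope at the threshold by means of an exact algebraic cancellation.

This paper makes two contributions, both for a single agent facing a constant mean field:

\newP{A short proof} All of the calculations just listed are replaced by one observation. The saving from being allowed to wait before becoming active is a nonnegative, nondecreasing function of the belief. Above the threshold, the switching function is a nonnegative combination of this saving and its derivative. We recover the whole theorem, with the same threshold (Prop.~\ref{prop:main}).

\newP{The remaining parameters} The same construction shows that the threshold form holds at every subcritical infection level, however slowly symptoms appear (Prop.~\ref{prop:all}). In the new regime the agent is partially active at the threshold. This result is not used in the proof of Prop.~\ref{prop:main}.

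\medskip

The closest work is~\cite{O21}, to which the model, the HJB equation, its affine solutions and the threshold formula in Prop.~\ref{prop:main} are due. The sequel~\cite{O22} restates the theorem and studies an extended model numerically, and~\cite{DV26} treats unobserved loss of immunity. We know of no other proof of the theorem. Splitting a value function into an affine part and an option value is familiar from exponential bandits~\cite{KRC05}. Writing an option value as an integral of running gains is in the spirit of the early exercise premium~\cite{CJM92}. The new regime in Prop.~\ref{prop:all} is a most rapid approach path in the sense of~\cite{SS75}, and Lemma~\ref{lem:ver} is the standard verification argument~\cite{FS06}. No result from these works is assumed in the proofs.

Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:results} states the results. All proofs are collected in the Appendix.

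\section{Problem formulation: Modeling}\label{sec:model}

\subsection{Model for a single agent}

\newP{Dynamics} The state $X_t$ is susceptible ($\st{s}$), presymptomatic ($\st{a}$), symptomatic ($\st{i}$), recovered ($\st{r}$) or dead ($\st{d}$). The agent chooses an activity level $U_t\in[0,1]$. The transition $\st{s}\to\st{a}$ has rate $\lSA\bar\beta U_t$, where $\bar\beta$ is the mean activity of infected agents. The only other transitions are $\st{a}\to\st{i}$, $\st{i}\to\st{r}$ and $\st{i}\to\st{d}$, with rates $\lAI$, $\lIR$ and $\lID$.

\newP{Optimal control objective} The running cost is $-\alpha U_t$ in state $\st{s}$, $(1-\alpha)U_t$ in state $\st{a}$, and $1+(1-\alpha)U_t$ in state $\st{i}$. Here $\alpha$ is the reward for activity, written $\bar\alpha$ in~\cite{O21}. A terminal cost $\phi(\st{r})$ or $\phi(\st{d})$ is paid on recovery or death. The agent minimizes the expected total cost ${\sf J}$, discounted at rate $\gamma$.

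\newP{Information structure} The agent observes only the indicators of $[X_t=\st{i}]$ and $[X_t=\st{d}]$, and $U$ is measurable and adapted to these observations. She starts in $\st{a}$ with probability $A_0\in[0,1]$, and in $\st{s}$ otherwise.

\subsection{Model for the mean-field}

\begin{assumption}\label{ass}
The mean-field terms $\bar\beta\ge0$ and $\alpha\in(0,1)$ are constant, $\gamma,\lSA,\lAI>0$, and
\[
\fI:=\frac{1+\lIR\phi(\st{r})+\lID\phi(\st{d})}{\gamma+\lIR+\lID}>0
\]
\end{assumption}

\medskip

This is the setting of~\cite[Prop.~3]{O21}, and it is in force throughout.

\newP{Notation} We write $z^+=\max(z,0)$, $\kappa=\lSA\bar\beta$, $\lambda=\lAI$, $c=1-\alpha$, and
\[
\fA=\frac{\lambda\fI}{\lambda+\gamma},\qquad \bcrit=\frac{\alpha}{\lSA\fA}
\]
The numbers $\fI$ and $\fA$ are $\bar\phi(\st{i})$ and $\bar\phi(\st{a})$ in~\cite{O21}.

\section{Optimality equation: Partially observed case}\label{sec:results}

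\subsection{Solution for the single agent}

Let $\tau$ be the time at which symptoms appear. After $\tau$, activity has positive cost and no effect on the state, so the agent isolates and her remaining cost is $\fI$. Before $\tau$, the observations are identically zero, so $U_t$ equals a deterministic function $u_t$. We write ${\sf J}(u)$ for the resulting cost, and
\[
m_t={\sf P}(t<\tau),\qquad A_t={\sf P}(X_t=\st{a}\mid t<\tau)
\]
For $f\in C^1[0,1]$, define
\begin{align*}
\cL_uf(a)&=(1-a)(\kappa u-\lambda a)f'(a)-(\gamma+\lambda a)f(a)\\
H_f(a,u)&=\cL_uf(a)+\lambda\fI a+(a-\alpha)u
\end{align*}
Note that $H_f$ is affine in $u$. The stationary HJB equation~\cite[Eq.~(8)]{O21} reads
\begin{equation}\label{eq:hjb}
\min_{u\in[0,1]}H_{\bar\phi}(a,u)=0,\qquad 0\le a\le1
\end{equation}

\begin{definition}\label{def}
A map $\bar\psi:[0,1]\to[0,1]$ is an \emph{optimal control law} if (i) for every $A_0$, the feedback $u_t=\bar\psi(A_t)$ generates a control that minimizes ${\sf J}$; and (ii) the optimal cost is a $C^1$ function $\bar\phi(A_0)$ solving~\eqref{eq:hjb}, with the minimum attained at $u=\bar\psi(a)$.
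\end{definition}

\medskip

\begin{lemma}[Verification]\label{lem:ver}
For every control $u$, $m_t>0$ and
\begin{equation}\label{eq:filter}
\dot A_t=(1-A_t)(\kappa u_t-\lambda A_t)
\end{equation}
Moreover, for every $f\in C^1[0,1]$,
\begin{equation}\label{eq:ver}
{\sf J}(u)=f(A_0)+\int_0^\infty e^{-\gamma t}m_tH_f(A_t,u_t)\ud t
\end{equation}
\end{lemma}

\medskip

Consequently, if $\bar\phi\in C^1[0,1]$ solves~\eqref{eq:hjb}, then ${\sf J}(u)\ge\bar\phi(A_0)$, with equality if and only if $u_t$ minimizes $H_{\bar\phi}(A_t,\cdot)$ for almost every $t$. It therefore suffices to find such a $\bar\phi$, identify the minimizer, and check that the feedback generates a trajectory.

The starting point is the cost $\ell_v$ of keeping the activity at a constant level $v\in[0,1]$. Set
\begin{align*}
p_v&=\frac{\lambda\fI+cv}{\lambda+\gamma},&
\ell_v(a)&=p_va-\frac{v\rho_v}{\gamma}(1-a)\\
\rho_v&=\frac{\gamma(\alpha-\kappa p_v)}{\gamma+\kappa v},&
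M_v(a)&=ca-\rho_v(1-a)
\end{align*}
Let $a_v=\rho_v^+/(c+\rho_v^+)$. When $\rho_v>0$, the function $M_v$ is increasing and vanishes at $a_v\in(0,1)$.

\medskip

\begin{lemma}[Constant activity]\label{lem:const}
For all $a,u,v\in[0,1]$,
\begin{equation}\label{eq:const}
H_{\ell_v}(a,u)=(u-v)M_v(a)
\end{equation}
\end{lemma}

\subsection{The threshold theorem}

\begin{proposition}[{\cite[Prop.~3]{O21}}]\label{prop:main}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item If $\bar\beta\ge\bcrit$, then $\bar\psi\equiv0$ is an optimal control law.
\item If $\bar\beta<\alpha/(\lSA\fI)$ and $\lambda>\underline\lambda(\bar\beta)$, where
\begin{equation}\label{eq:lam}
\underline\lambda(\bar\beta)=\kappa+\frac{\kappa c\,(2\gamma+\kappa)}{\gamma(\alpha-\kappa\fI)}
\end{equation}
then
\begin{equation}\label{eq:law}
\bar\psi(a)=\begin{cases}1&\text{if }0\le a<a^*\\0&\text{if }a^*<a\le1\end{cases}
\end{equation}
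with $a^*=a_1\in(\kappa/\lambda,1)$ and $\bar\psi(a^*)=1$, is an optimal control law. The minimizer in~\eqref{eq:hjb} is unique for $a\ne a^*$. The function $\underline\lambda$ is increasing, and $\underline\lambda(\bar\beta)\to0$ as $\bar\beta\downarrow0$.
\end{enumerate}
\end{proposition}

\medskip

\begin{remark}
The proof of Part 2) comes from the following comparison. Apply~\eqref{eq:ver} with $f=\ell_1$ to an agent who has belief $a$, isolates for a time $W$, and is then active until symptoms appear. Her cost is $\ell_1(a)-\int_0^Wh_w(a)\ud w$, where
\begin{equation}\label{eq:h}
h_w(a)=c\,e^{-(\gamma+\lambda)w}a-\rho_1e^{-\gamma w}(1-a)
\end{equation}
As $w$ grows, $h_w(a)$ can change sign only from positive to negative. The best choice of $W$ thus saves $\int_0^\infty h_w(a)^+\ud w$. The proof uses this integral without evaluating it.
\end{remark}

\medskip

\begin{remark}
The threshold agrees with $(\alpha-\kappa k)/(1-\kappa k)$ in~\cite[App.~C]{O21}, because there $k=(\gamma p_1+\alpha)/(\gamma+\kappa)$, so that $\alpha-\kappa k=\rho_1$. The sufficient inequality in Step~3 of that appendix, solved for $\lambda>\kappa$, gives~\eqref{eq:lam} with $c(2\gamma+\kappa)$ replaced by the larger number $(2-\alpha)\gamma+\kappa$. Hence no range is lost.

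The closed form for $\underline\lambda$ printed in that step is different, and it does not guarantee the inequality $\kappa<\lambda a_1$ used there. For $(\alpha,\kappa,\fI,\gamma)=(\frac12,1,\frac14,\frac1{10})$ it equals $1$, yet $\lambda=2$ gives $a_1<\alpha=\kappa/\lambda$. The next proposition shows that the form~\eqref{eq:law} holds in such cases too.
\end{remark}

\subsection{The remaining parameters}

\begin{proposition}\label{prop:all}
Under Assumption~\ref{ass}, suppose $\bar\beta<\bcrit$. Then there is an optimal control law of the form~\eqref{eq:law} with $a^*\in(0,1)$, as follows:
\begin{enumerate}
\item If $\kappa\le\lambda a_1$, then $a^*=a_1$ and $\bar\psi(a^*)=1$.
\item If $\kappa>\lambda a_1$, then $a^*=a_v$ and $\bar\psi(a^*)=v$, where $v$ is the unique root in $(0,1)$ of $\kappa v=\lambda a_v$. From any $A_0<1$, every optimal control brings the belief to $a^*$ in finite time and equals $v$ almost everywhere thereafter (until symptoms appear).
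\end{enumerate}
\end{proposition}

\section{Conclusions and directions for future work}

We gave a short proof of the threshold theorem of~\cite{O21}, and described an optimal law for all parameters allowed by Assumption~\ref{ass}. The results concern one agent's best response to a constant mean field. They do not address the existence of an MFG equilibrium. It would be useful to know whether the argument extends to a time-varying mean field, or to the model of~\cite{O22} in which an agent can recover without symptoms.

\appendix

\subsection{Derivations}

\newP{Proof of Lemma~\ref{lem:ver}} The probabilities $s_t={\sf P}(X_t=\st{s})$ and $x_t={\sf P}(X_t=\st{a})$ satisfy
\[
\dot s_t=-\kappa u_ts_t,\qquad \dot x_t=\kappa u_ts_t-\lambda x_t
\]
Since $m_t=s_t+x_t$ and $A_t=x_t/m_t$, we obtain $\dot m_t=-\lambda A_tm_t$, hence $m_t>0$, and~\eqref{eq:filter}. The time $\tau$ has density $\lambda x_t$, so
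\[
{\sf J}(u)=\int_0^\infty e^{-\gamma t}m_t\big(\lambda\fI A_t+(A_t-\alpha)u_t\big)\ud t
\]
The function $e^{-\gamma t}m_tf(A_t)$ starts at $f(A_0)$, tends to $0$, and has derivative $e^{-\gamma t}m_t\cL_{u_t}f(A_t)$. Adding the integral of this derivative gives~\eqref{eq:ver}.

\newP{Proof of Lemma~\ref{lem:const}} Applying $\cL_u$ to the functions $a$ and $1-a$ gives
\begin{equation}\label{eq:basis}
\begin{aligned}
\cL_u[a]&=\kappa u(1-a)-(\gamma+\lambda)a\\
\cL_u[1-a]&=-(\gamma+\kappa u)(1-a)
\end{aligned}
\end{equation}
Write $a-\alpha=ca-\alpha(1-a)$, and expand $H_{\ell_v}$ in terms of $a$ and $1-a$. The two coefficients are
\begin{align*}
\lambda\fI+cu-(\gamma+\lambda)p_v&=(u-v)c\\
\frac{v\rho_v}{\gamma}(\gamma+\kappa u)-u(\alpha-\kappa p_v)&=-(u-v)\rho_v
\end{align*}
which proves~\eqref{eq:const}.

\subsection{Proof of Prop.~\ref{prop:main}}\label{app:main}

\newP{Proof of Part 1)} As in~\cite{O21}, take $\bar\phi(a)=\ell_0(a)=\fA a$. The hypothesis says $\rho_0=\alpha-\kappa\fA\le0$. Thus $H_{\bar\phi}(a,u)=uM_0(a)\ge0$, with equality at $u=0$.

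\newP{Proof of Part 2)} Write $\rho=\rho_1$, $M=M_1$ and $a^*=a_1$. Step~1 locates the threshold, Step~2 constructs the saving from waiting, and Step~3 checks~\eqref{eq:hjb}.

\newP{Step 1} The stated properties of $\underline\lambda$ are evident from~\eqref{eq:lam}. Let $\lambda>\underline\lambda\ge\kappa$. Since $p_1\le\fI+c/(\lambda-\kappa)$,
\begin{align*}
(\lambda-\kappa)(\alpha-\kappa p_1)&\ge(\lambda-\kappa)(\alpha-\kappa\fI)-\kappa c\\
&>\kappa c(\gamma+\kappa)/\gamma
\end{align*}
That is, $(\lambda-\kappa)\rho>\kappa c$. Hence $\rho>0$ and $\kappa<\lambda a^*$.

\newP{Step 2} With $h_w$ as in~\eqref{eq:h}, define
\[
g(a)=\int_0^\infty h_w(a)^+\ud w
\]
Since $h_0=M$ and $h_w\le e^{-\gamma w}M$, we have $g=0$ on $[0,a^*]$ and $g>0$ on $(a^*,1]$. Each $h_w$ is affine with slope $h_w'\in(0,(c+\rho)e^{-\gamma w}]$, and for fixed $a$, $h_w(a)$ vanishes for at most one $w$. By dominated convergence, $g\in C^1[0,1]$ and
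\[
g'(a)=\int_0^\infty1_{[h_w(a)>0]}\,h_w'\ud w\ge0
\]
By~\eqref{eq:basis}, $\cL_0h_w=\partial_wh_w$. Therefore
\begin{equation}\label{eq:g}
\cL_0g(a)=\int_0^\infty1_{[h_w(a)>0]}\,\partial_wh_w(a)\ud w=-M(a)^+
\end{equation}

\newP{Step 3} Let $\bar\phi=\ell_1-g$. By~\eqref{eq:const},
\[
H_{\bar\phi}(a,u)=(u-1)M(a)-\cL_ug(a)
\]
For $a\le a^*$ we have $g=g'=0$, so this equals $(1-u)|M(a)|$. Its minimum is $0$, attained at $u=1$, and only there if $a<a^*$.

For $a>a^*$, \eqref{eq:g} gives $H_{\bar\phi}(a,0)=0$, while
\[
H_{\bar\phi}(a,1)=(1-a)(\lambda a-\kappa)\,g'(a)+(\gamma+\lambda a)\,g(a)>0
\]
because $\lambda a>\kappa$, $g'\ge0$ and $g>0$. As $H_{\bar\phi}$ is affine in $u$, its minimum is $0$, attained only at $u=0$.

Finally, the feedback generates a trajectory of~\eqref{eq:filter}. Under $u=0$, the belief stays at $1$ if it starts there, and falls from any point of $(a^*,1)$ to $a^*$ in finite time. Under $u=1$, it never leaves $[0,a^*]$, since $\kappa\le\lambda a^*$. Lemma~\ref{lem:ver} completes the proof.

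\subsection{Proof of Prop.~\ref{prop:all}}

\newP{Proof of Part 1)} Here $\rho_1>0$: if $\kappa=0$ then $\rho_1=\alpha$, and otherwise $a_1\ge\kappa/\lambda>0$. Steps~2 and~3 above use only $\rho_1>0$ and $\kappa\le\lambda a_1$, so they apply unchanged.

\newP{Proof of Part 2)} Now $\kappa>0$, and $\rho_v^+$ is nonincreasing in $v$. Thus $\lambda a_v-\kappa v$ is continuous and strictly decreasing. It is negative at $v=1$, and positive at $v=0$ because $\bar\beta<\bcrit$. Let $v\in(0,1)$ be its root, and put $a^*=a_v=\kappa v/\lambda$ and $M=M_v$. Then $\rho_v>0$, and Step~2 with $\rho_v$ in place of $\rho_1$ gives a function $g$ with the same properties.

On $[0,a^*]$, the coefficient $(1-a)(\kappa-\lambda a)$ of the derivative in $\cL_1$ is positive. So the linear equation
\[
\cL_1\tilde g=(1-v)M,\qquad \tilde g(a^*)=0
\]
has a $C^1$ solution there. Since $M<0$ on $[0,a^*)$, the product of $\tilde g$ with a positive integrating factor is strictly decreasing. Hence $\tilde g>0$ on $[0,a^*)$. Since $M(a^*)=0$, also $\tilde g'(a^*)=0$, and extending $\tilde g$ by zero gives a function in $C^1[0,1]$. For $\bar\phi=\ell_v-vg-\tilde g$,
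\[
H_{\bar\phi}(a,u)=(u-v)M(a)-v\cL_ug(a)-\cL_u\tilde g(a)
\]
There are three cases:
\begin{itemize}
\item If $a>a^*$, then $H_{\bar\phi}(a,0)=0$ by~\eqref{eq:g}. Also $H_{\bar\phi}(a,v)=-v\cL_vg(a)>0$ as in Step~3, because $\lambda a>\kappa v$.
\item If $a<a^*$, then $H_{\bar\phi}(a,1)=0$. At $u=\lambda a/\kappa<v$ the derivative term in $\cL_u$ vanishes, and
\[
H_{\bar\phi}(a,u)=(u-v)M(a)+(\gamma+\lambda a)\tilde g(a)>0
\]
\item If $a=a^*$, then $H_{\bar\phi}(a,u)=0$ for all $u$.
\end{itemize}
As $H_{\bar\phi}$ is affine in $u$, \eqref{eq:hjb} holds, and~\eqref{eq:law} is its unique minimizer for $a\ne a^*$.

Under~\eqref{eq:law}, the drift in~\eqref{eq:filter} points toward $a^*$ from both sides. A belief starting below $1$ therefore reaches $a^*$ in finite time and cannot leave it, and $u=v$ is the only activity level that holds it there. A belief starting at $1$ stays at $1$. Lemma~\ref{lem:ver} now gives both the optimality of the law and the assertion about every optimal control.

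\end{document}
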